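\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{leftmargin=2.6em,topsep=4pt,itemsep=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\II}{\mathbb I}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Sq}{Sq}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{A realization theorem for improvement sets and response maps of games with direct preference maps}
\author{Claude}
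\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chummongkhon, Kumam and Chaipunya study single leader multi-follower games (SLMFGs) in which the set where each follower can improve is prescribed in advance.
We ask which sets can be prescribed, and which sets are graphs of the followers' response map.
Both questions reduce to one extension problem, governed by the number $n$ of decision variables and the number $m$ of parameters.
For semialgebraic sets, this problem is undecidable exactly when $n$ is odd and $3\le n\le m$.
The classical necessary condition from degree theory is sufficient for all closed sets exactly when $m=1$, or $n\le2$, or $m\le3$ and $n\ge4$.
For polyhedra, the pair $(m,n)=(2,3)$ is the only addition to this list.
Response graphs remain undecidable for two followers who minimize convex costs.
\end{abstract}

\section{Introduction}

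In a \emph{single leader multi-follower game} (SLMFG), a leader commits to an action and several followers then settle on an equilibrium of a game that depends on it.
The leader optimizes over the graph of the resulting response map.
Existence theorems typically use one property of this graph, its closedness; see \cite{AS,CKC,DKC}.
Reformulations with a single follower are studied in \cite{ASS}.

We work with the model of Chummongkhon, Kumam and Chaipunya \cite{CKC}, whose lower level is an abstract economy in the sense of Shafer and Sonnenschein \cite{SS}.
The leader chooses $y\in Y$.
Each member $\nu$ of a finite set $\F$ of followers chooses $x_\nu\in X_\nu$, and $X:=\prod_\nu X_\nu$.
Follower $\nu$ has a constraint map $K_\nu:Y\times X_{-\nu}\multimap X_\nu$ and a preference map $P_\nu:Y\times X\multimap X_\nu$.
The leader solves
\begin{equation}\label{eq:slmfg}
\left\{
\begin{aligned}
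\min_{y,x}\quad&\theta(y,x)\\
\text{s.t.}\quad&y\in Y,\\
&x_\nu\in K_\nu(y,x_{-\nu}),\quad K_\nu(y,x_{-\nu})\cap P_\nu(y,x)=\emptyset\qquad(\forall\nu\in\F).
\end{aligned}
\right.
\end{equation}
We write $x\in\NE(y)$ for the last line, and call the graph of $\NE$ the \emph{response graph}.

The \emph{improvement set} of follower $\nu$ is the set on which $K_\nu\cap P_\nu\ne\emptyset$.
A distinctive step in \cite{CKC} is to fix a tuple $\II=(\II_\nu)_{\nu\in\F}$ of open sets and to work in the class $\G(\II)$ of economies with exactly these improvement sets.
This raises the question of our paper: \emph{which open sets can be prescribed in this way, and which closed sets are response graphs?}

With the hypotheses of \cite{CKC} as printed, only the empty set can be prescribed (Proposition~\ref{prop:empty}).
Their fixed point argument, however, needs upper semicontinuity of $P_\nu$ only on the improvement set, and we require it only there.
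The resulting sets are the same as those of the open-graph preferences of \cite{SS}.
Our last theorem applies to the unchanged hypotheses as well.

Suppose that a follower controls $n$ variables and faces $m$ parameters, and call a closed set \emph{realizable} if its complement is an improvement set.
Realizable sets turn out to be the fixed point sets of $m$-parameter families of maps (Theorem~\ref{thm:criterion}).
They are also the response graphs (Theorem~\ref{thm:response}).
Such a set must be \emph{spanning}, which for a polyhedron means that it carries a relative cycle of degree one over the parameter set.
Our main results are as follows.
\begin{itemize}[label=$\circ$]
\item Realizability of semialgebraic sets is undecidable if and only if $n$ is odd and $3\le n\le m$ (Theorem~\ref{thm:decide}). For $m<n$ it has an intrinsic description (Theorem~\ref{thm:stable}).
\item Whether every closed spanning set is realizable is settled in all dimensions (Theorem~\ref{thm:span}). Each ``no'' below is witnessed by a polyhedron, and tame sets include the semialgebraic ones.
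\[
\begin{array}{c|cccc}
&m=1&m=2&m=3&m\ge4\\\hline
n\le2&\text{yes}&\text{yes}&\text{yes}&\text{yes}\\
n=3&\text{yes}&\text{if tame, not in general}&\text{no}&\text{no}\\
n\ge4&\text{yes}&\text{yes}&\text{yes}&\text{no}
\end{array}
\]
\item No algorithm recognizes the polyhedral response graphs of a leader and two followers with three variables each, either under the hypotheses of \cite{CKC} or with convex costs (Theorem~\ref{thm:two}).
\end{itemize}

For numerical objectives, inverse questions of this kind are treated in \cite{Komiya,CF}.
Without parameters, every nonempty closed subset of a ball is a fixed point set \cite{Robbins}.
The necessity of spanning goes back to Browder \cite{Browder} and to Dold's transfer \cite{Dold}.
We borrow the name from the closely related property used for equilibria in \cite{SST}.
The nearest converse is Schirmer's \cite{Schirmer}, for $m=1$.
Example~\ref{ex:solenoid} shows that its statement needs a correction, which Theorem~\ref{thm:span} supplies for convex sets.
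We know of no earlier classification for $m\ge2$.

Describing zero sets through maps into spheres is a standard method; see in particular Franek and Kr\v c\'al \cite{FK1,FK2}, where the parity of $n$ also appears.
The encoding of quadratic equations by Whitehead products is due to \v Cadek et al.\ \cite{CKMVW}, and our algorithms call that of Vok\v r\'inek \cite{Vok}.
The undecidable instances in \cite{CKMVW} are abstract complexes of dimension $2n-2$.
Here the instances must lie in $\R^{m+n}$.
We construct them in $\R^{2n}$, and we prove that in $\R^{2n-1}$ our problem is decidable.

\section{Preliminaries}

Throughout, action sets are compact convex subsets of Euclidean spaces with the origin in their interior.
In statements about polyhedra or algorithms they are cubes $[-1,1]^j$, and the input has rational coefficients.
Homology and cohomology are integral unless stated otherwise.

Let $T\subset\R^m$ and $X\subset\R^n$ be two such sets, with $m,n\ge1$, and put
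\[
k:=n-1,\qquad d:=m+n,\qquad M:=T\times\R^n .
\]
For a closed set $B\subset T\times X$ we write
\[
U:=M\setminus B,\qquad B_\partial:=B\cap(\partial T\times X).
\]
Take $t_0\in T$ and $R>\max_{x\in X}|x|$, and define $\sigma:S^k\to U$ by $\sigma(z):=(t_0,Rz)$.
Its homotopy class does not depend on $t_0$ or $R$.
A continuous map $v:U\to S^k$ has \emph{degree one} if $v\circ\sigma$ is homotopic to the identity.
We use the same term for maps from a suspension $\Sigma^jU$ to $S^{k+j}$.
The set $B$ is called
\begin{itemize}[label=$\circ$]
\item \emph{interior} if $B\subset T\times\inte X$,
\item \emph{tame} if $(B,B_\partial)$ is homeomorphic to a finite simplicial pair,
\item \emph{spanning} if some $u\in\tilde H^k(U)$ takes the value $1$ on $\sigma$.
\end{itemize}

We use the following known results.
For (i) see \cite{AF}, and for (ii)--(v) see \cite{Spanier,Whitehead,DP}.
\begin{enumerate}[label=(\roman*)]
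\item\label{f:usc} A closed-valued map into a compact set is upper semicontinuous if and only if its graph is closed.
If such a map from a compact metric space to $X$ has nonempty convex values, then every neighborhood of its graph contains the graph of a continuous function into $X$ (Cellina).
\item\label{f:hep} Homotopies extend from subcomplexes of CW complexes. Homotopies into spheres extend from closed subsets of metric spaces.
\item\label{f:obs} Let $E'\subset E$ be simply connected spaces and let $Z$ have the homotopy type of a CW complex.
The obstructions to deforming a map $Z\to E$ into $E'$ lie in $H^j(Z;\pi_j(E,E'))$.
In particular, for $k\ge2$, the obstructions to inducing $u\in H^k(Z)$ by a map $Z\to S^k$ lie in degrees $j\ge k+2$.
For $k\ge3$ the first one is $\Sq^2u$.
For $k=1$ there is no obstruction.
\item\label{f:hom} For $k\ge2$ the pair $(\Omega^jS^{k+j},S^k)$ is $(2k-1)$-connected.
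For $k\ge3$ we have $\pi_{k+1}(S^k)\cong\pi_{k+2}(S^k)\cong\Z/2$.
For even $k\ge2$, the Whitehead square $[\iota,\iota]$ of a generator of $\pi_k(S^k)$ has infinite order.
\item\label{f:dual} The one-point compactification $S^d$ of $\inte M$ contains $B/B_\partial$.
The complement is the interior of $U$, which is homotopy equivalent to $U$.
Alexander duality therefore gives $\tilde H_j(U)\cong\check H^{d-1-j}(B,B_\partial)$.
If $B$ is tame, then $U$ is Spanier--Whitehead dual to $B/B_\partial$, and
\begin{equation}\label{eq:dual}
\tilde H^j(U;G)\cong H_{d-1-j}(B,B_\partial;G)
\end{equation}
for every abelian group $G$.
These dualities are natural for inclusions.
An open subset of $\R^d$ has no cohomology in degrees $\ge d$, for any coefficients.
\item\label{f:vok} It is decidable whether a simplicial map from a subcomplex of a finite complex to a triangulated sphere of odd dimension $\ge3$ has a continuous extension \cite[Theorem~1]{Vok}.
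\item\label{f:h10} It is undecidable whether a polynomial with integer coefficients has an integer zero \cite{Mat}.
\end{enumerate}

Applying \eqref{eq:dual} to $B\subset T\times X$ shows that a tame set is spanning if and only if the projection $H_m(B,B_\partial)\to H_m(T,\partial T)\cong\Z$ is onto.

\section{Realization analysis for abstract economy problems}

The conditions on different followers are independent, so this section treats one follower.
Her action set is $X$, and $t\in T$ collects the variables that she does not control.

\subsection{A realization criterion}

Let $K:T\multimap X$ and $P:T\times X\multimap X$, and put $I:=\{(t,x)\mid K(t)\cap P(t,x)\ne\emptyset\}$.

\begin{definition}
The pair $(K,P)$ is \emph{admissible} if
\begin{enumerate}[label=(H\arabic*)]
\item $K$ is upper semicontinuous with nonempty closed convex values,
\item $I$ is open in $T\times X$, and $P$ has closed convex values and is upper semicontinuous at each point of $I$,
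\item\label{H3} $x\in K(t)$ implies $x\notin P(t,x)$.
\end{enumerate}
It has \emph{margin} $\tau>0$ if $x\in K(t)$ implies $\dist(x,P(t,x))\ge\tau$.
A closed set $B\subset T\times X$ is \emph{realizable} if $B=(T\times X)\setminus I$ for some admissible pair.
\end{definition}

The class $\G(\II)$ of \cite{CKC} asks in addition for a margin, and for upper semicontinuity of $P$ everywhere.
The latter requirement is too strong.

\begin{proposition}\label{prop:empty}
If $(K,P)$ is admissible and $P$ is upper semicontinuous everywhere, then $I=\emptyset$.
Hence $\G(\II)$ is empty unless every $\II_\nu$ is empty.
\end{proposition}
\begin{proof}
Both graphs are compact, so $I$ is closed as well as open.
If $I\neq\emptyset$, then $I=T\times X$.
Kakutani's theorem then gives, for any $t$, a point $x\in K(t)\cap P(t,x)$, contrary to \ref{H3}.
\end{proof}

For $\Gamma:T\times X\multimap X$ we write $\Fix\Gamma:=\{(t,x)\mid x\in\Gamma(t,x)\}$.

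\begin{theorem}\label{thm:criterion}
For a closed set $B\subset T\times X$, the following are equivalent.
\begin{enumerate}[label=\upshape(\alph*)]
\item $B$ is realizable.
\item $B\supset\Fix\Gamma$ for some $\Gamma$ with closed graph and nonempty convex values.
\item There is a map $v:U\to S^k$ of degree one.
\item $B=\Fix f$ for a continuous $f:T\times X\to X$.
\item $B=\{(t,x)\mid P(t,x)=\emptyset\}$ for some $P$ with open graph, convex values and $x\notin P(t,x)$.
\end{enumerate}
A realizable interior set is realizable with $K\equiv X$ and a positive margin.
\end{theorem}
\begin{proof}
Let $r:\R^n\to X$ be the nearest point projection.

(a)$\Rightarrow$(b).
As in \cite{CKC}, let $\Gamma:=K\cap P$ on $I$ and $\Gamma:=K$ on $B$.
Over the open set $I$ its graph is closed by upper semicontinuity.
A limit point of the graph lying over $B$ belongs to the graph of $K$, because $\Gamma\subset K$.
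So the graph is closed, and \ref{H3} gives
\begin{equation}\label{eq:fix}
\Fix\Gamma=\{(t,x)\in B\mid x\in K(t)\}.
\end{equation}

(b)$\Rightarrow$(c).
For $(t,x)\in U$, the compact convex set $\Phi(t,x):=x-\Gamma(t,r(x))$ misses $0$.
Some vector has positive inner product with all its elements, and the same vector works at nearby points.
A partition of unity gives a continuous $w:U\to\R^n$ with $\langle w(t,x),\varphi\rangle>0$ for all $\varphi\in\Phi(t,x)$.
If $|x|=R$, then also $\langle x,\varphi\rangle>0$, so the segment from $x$ to $w(t,x)$ misses $0$.
Thus $v:=w/|w|$ has degree one.

(c)$\Rightarrow$(d).
The set $A:=U\setminus(T\times\inte X)$ is closed in $U$.
Moving $x$ radially to $Rx/|x|$, and then $t$ to $t_0$, deforms $A$ inside $U$ into the image of $\sigma$.
Hence $v|_A$ is homotopic to $(t,x)\mapsto x/|x|$.
By \ref{f:hep} we may assume that
\begin{equation}\label{eq:radial}
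v(t,x)=x/|x|\qquad\text{on }A .
\end{equation}
Since $M$ is contractible, $B\ne\emptyset$.
Define a continuous map by $f(t,x):=x$ on $B$ and
\[
f(t,x):=r\bigl(x-\dist((t,x),B)\,v(t,x)\bigr)\qquad\text{off }B .
\]
At a fixed point off $B$, the vector $-v(t,x)$ would be an outer normal to $X$ at $x$.
Then $x\in\partial X$, and \eqref{eq:radial} gives $\langle -x,0-x\rangle\le0$, which is false.

(d)$\Rightarrow$(e).
Take $P(t,x):=\{x'\in X\mid\langle f(t,x)-x,x'-x\rangle>0\}$.

(e)$\Rightarrow$(a).
A partition of unity gives a continuous selection $p$ of $P$ off $B$.
Take $K\equiv X$, with preferred set $\{p(t,x)\}$ off $B$ and $\emptyset$ on $B$.

Finally, let $B$ be interior, and choose $\lambda\in(0,1)$ with $B\subset T\times\inte(\lambda X)$.
Arrange \eqref{eq:radial} with $\lambda X$ in place of $X$.
For small $\tau>0$, we then have $x-\tau v(t,x)\in X$ on all of $(T\times X)\setminus B$.
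Using this point as $p(t,x)$ gives margin $\tau$.
\end{proof}

We record three consequences of (c).
First, realizable sets are spanning.
Second, both properties are preserved by the radial homeomorphisms that carry $T$ and $X$ to cubes or balls.
Third, both hold for $B$ if and only if they hold for $[-1,1]\times B$ with parameter set $[-1,1]\times T$.
We refer to this last operation as \emph{adding a parameter}.

All our counterexamples are interior, so they are unaffected if a margin is required.
For sets that touch $T\times\partial X$ we make no claim about margins.

\subsection{A decidability result}

We first show that for $m<n$ a map of degree one can be recovered from a suspension.

\begin{lemma}\label{lem:desuspend}
Let $B$ be tame and $n\ge3$. Then $B$ is realizable in each of the following cases.
\begin{enumerate}[label=\upshape(\alph*)]
\item $m<n$, and for some $j\ge1$ there is a map $\Sigma^jU\to S^{k+j}$ of degree one.
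\item $(m,n)=(2,3)$, and $B$ is spanning.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B_0$ be the union of the components of $B$ that meet $B_\partial$.
The open sets $U_0:=M\setminus B_0$ and $U_1:=M\setminus(B\setminus B_0)$ cover $M$, and their intersection is $U$.
It suffices to find a map of degree one on $U_0$.
Since $H_0(B_0,B_\partial;G)=0$, \eqref{eq:dual} gives
\begin{equation}\label{eq:cd}
H^i(U_0;G)=0\qquad\text{for all }i\ge d-1\text{ and all }G .
\end{equation}

Write $C(Z,A)$ for the mapping cone of an inclusion $A\subset Z$.
As $M$ is contractible, we have maps
\[
\Sigma U_0\simeq C(M,U_0)\longleftarrow C(U_1,U)\longrightarrow C(M,U)\simeq\Sigma U .
\]
The left arrow is a homotopy equivalence, since $M$ is the homotopy pushout of $U_0\leftarrow U\to U_1$.
We obtain a map $s:\Sigma U_0\to\Sigma U$.
If $t_0\in\partial T$, then the ball bounded by $\sigma$ in $\{t_0\}\times\R^n$ lies in $U_1$.
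This ball defines compatible spheres in the three cones, so $s\circ\Sigma\sigma\simeq\Sigma\sigma$.
Through $s$, each of the two hypotheses passes from $U$ to $U_0$.

In case (a), consider the adjoint map $U_0\to\Omega^jS^{k+j}$.
By \ref{f:obs} and \ref{f:hom}, the obstructions to deforming it into $S^k$ have degrees $\ge2k\ge d-1$.
In case (b), the obstructions to inducing the spanning class by a map to $S^2$ have degrees $\ge4=d-1$.
All of them vanish by \eqref{eq:cd}.
\end{proof}

A \emph{special system} has integer unknowns $z_1,\dots,z_{4q}$.
It consists of finitely many linear equations $\sum_jc_{ij}z_j=c_{i0}$ with integer coefficients, together with
\begin{equation}\label{eq:quad}
z_{4l-3}z_{4l-2}+z_{4l-1}z_{4l}=0\qquad(l=1,\dots,q).
\end{equation}
Every polynomial equation reduces to linear equations and equations $ab=c$.
Each unknown $a$ can be stored in a quadruple $(a,0,0,0)$, and $ab=c$ is \eqref{eq:quad} for the quadruple $(a,b,-c,1)$.
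By \ref{f:h10}, solvability of special systems is therefore undecidable.

\begin{lemma}\label{lem:encode}
Let $n$ be odd and $3\le n\le m$.
From a special system one can compute disjoint rational polyhedra $B,W\subset T\times X$ such that $W$ contains $T\times\partial X$, $W$ is a deformation retract of $U$, and the following hold.
\begin{enumerate}[label=\upshape(\alph*)]
\item $B$ is realizable if and only if the system has an integer solution.
\item If the linear equations have an integer solution, then there is a map $\Sigma U\to S^n$ of degree one. In particular, $B$ is spanning.
\end{enumerate}
\end{lemma}
\begin{proof}
By adding parameters it suffices to treat $m=n$.
Then $k$ is even and $d=2k+2$.

The manifold $Q:=(S^k\times S^k)\#(S^k\times S^k)$ embeds in $\R^{2k+1}$, as the boundary of two copies of $S^k\times D^{k+1}$ joined by a solid tube.
Fix a rational polyhedral model of this embedding.
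Place disjoint small copies $Q_1,\dots,Q_q$ in the relative interior of the facet $\{t_1=-1\}$ of the cube $T\times X$.
They miss $L:=T\times\partial X$.
Triangulate
\[
W_0:=L\sqcup Q_1\sqcup\dots\sqcup Q_q\subset\partial(T\times X)
\]
with rational vertices.

Joining each $Q_l$ to $L$ by an abstract edge gives a complex $W_1\simeq S^k\vee Q_1\vee\dots\vee Q_q$.
The group $\pi_k(W_1)=H_k(W_1)$ has a basis $e_0,\dots,e_{4q}$, where $e_0$ is the class of $\{t_0\}\times\partial X$ and the top cell of $Q_l$ is attached by $[e_{4l-3},e_{4l-2}]+[e_{4l-1},e_{4l}]$.
For each linear equation, attach a $(k+1)$-cell along $\sum_jc_{ij}e_j-c_{i0}e_0$.
Call the result $W'$.

This construction is effective.
Enumerate simplicial maps from subdivided $k$-spheres to $W_1$ until one has the required homology class, and attach its simplicial mapping cone.
The search ends by simplicial approximation.
After a barycentric subdivision, $W_0$ is a full subcomplex of $W'$.
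Every simplex outside $W_0$ has dimension at most $k+1$.

\medskip\noindent\textbf{Claim 1:} A map $W'\to S^k$ of degree one on $e_0$ exists if and only if the system is solvable. Such a map to $\Omega S^{k+1}$ exists if and only if the linear equations are solvable.

Let $\iota$ generate $\pi_k$ of the target.
The assignment $e_0\mapsto\iota$, $e_j\mapsto z_j\iota$ extends over the $(k+1)$-cells exactly when the linear equations hold.
It extends over the top cell of $Q_l$ exactly when
\[
(z_{4l-3}z_{4l-2}+z_{4l-1}z_{4l})\,[\iota,\iota]=0 .
\]
The class $[\iota,\iota]$ has infinite order in $S^k$ and vanishes in a loop space.
The claim follows.

\medskip
Call the vertices outside $W_0$ \emph{new}.
Place them one at a time at rational points of the open cube, avoiding every proper affine subspace spanned by vertices of $W_0$ and earlier new vertices.
Linear extension gives a map $\phi:W'\to T\times X$.
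It is the identity on $W_0$, and by fullness it sends $W'\setminus W_0$ into the open cube.
Put $W:=\phi(W')$.

\medskip\noindent\textbf{Claim 2:} Only finitely many pairs $p\ne p'$ satisfy $\phi(p)=\phi(p')$.

Both points lie outside $W_0$.
Subtracting their barycentric coordinates gives a nonzero affine relation among the positions of the vertices of their carriers.
This relation involves a new vertex.
Otherwise $p$ and $p'$ would have equal weights on the new vertices, and their remaining weights, normalized, would define distinct points of $W_0$ with the same image.

The last new vertex in the relation lies in the affine hull of the other vertices in it.
By our choice, those vertices affinely span $\R^d$.
The two carriers together have at most $2(k+2)=d+2$ vertices.
So they are disjoint, they have exactly $d+2$ vertices, and the relation is unique up to a factor.
Each pair of simplices thus carries at most one pair $(p,p')$, which proves the claim.

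\medskip
By \ref{f:hep}, a map from $W'$ to a path connected space is homotopic to one that is constant on the finite set in Claim~2.
Such a map factors through the quotient map $\phi$.
Conversely, maps on $W$ pull back to $W'$.
Hence Claim~1 holds for $W$ too.

Finally, triangulate the cube rationally with $W$ as a full subcomplex, and let $B$ be the union of the simplices disjoint from $W$.
Since $L\subset W$, the set $B$ is interior and $U$ deformation retracts to $(T\times X)\setminus B$.
The latter deformation retracts to $W$, and $\sigma$ represents $e_0$.
Now (a) follows from Theorem~\ref{thm:criterion}, and (b) follows by taking adjoints.
\end{proof}

\begin{theorem}\label{thm:decide}
Fix $m,n\ge1$.
If $n$ is odd and $3\le n\le m$, then no algorithm decides whether an interior rational polyhedron in $T\times X$ is realizable.
For every other pair $(m,n)$, realizability of closed semialgebraic sets is decidable.
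\end{theorem}
\begin{proof}
The first statement follows from Lemma~\ref{lem:encode}(a).

For the second, compute a triangulation of $T\times2X$ in which $B$ and $S:=\{0\}\times\partial(2X)$ are full subcomplexes \cite[Chapter~5]{BPR}.
The simplices disjoint from $B$ form a deformation retract $W$ of $U$ that contains $S$.
By Theorem~\ref{thm:criterion} and \ref{f:hep}, $B$ is realizable exactly when the identity of $S$ extends over $W$.

For $n\le2$ this means that $\tilde H^k(W)\to\tilde H^k(S)$ is onto, which is decidable.
For even $n\ge4$ we apply \ref{f:vok}.
For odd $n\ge3$ with $m<n$, Lemma~\ref{lem:desuspend}(a) shows that it is equivalent to extend the identity of $\Sigma S$ over $\Sigma W$.
The sphere $\Sigma S$ has odd dimension $n$, so \ref{f:vok} applies again.
\end{proof}

Consider now at least two followers, with $n_\nu$ variables each.
A tuple $\II$ is the tuple of improvement sets of an admissible economy exactly when the complement of each $\II_\nu$ is realizable over $T=X_{-\nu}$.
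For semialgebraic tuples, this is undecidable if and only if some $n_\nu$ is odd and $3\le n_\nu\le\sum_{\mu\ne\nu}n_\mu$.
For instance, it is undecidable for two followers with three variables each, and decidable for two followers with four variables each.

The same lemmas give a converse to the fixed point transfer of \cite{Dold}.
It involves only the projection of $B$ to $T$, and not the position of $B$ in $T\times X$.

\begin{theorem}\label{thm:stable}
Let $m<n$.
A tame set $B$ is realizable if and only if the projection $B/B_\partial\to T/\partial T$ has a right inverse in the stable homotopy category.
This equivalence fails when $m=n\ge3$ is odd.
\end{theorem}
\begin{proof}
The projection is equivalent to the inclusion of $B/B_\partial$ in $(T\times X)/(\partial T\times X)$.
By \ref{f:dual} its dual is $\sigma$.
So the condition says that some map $\Sigma^jU\to S^{k+j}$ has degree one.
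This is necessary by Theorem~\ref{thm:criterion}.
It is sufficient for $n\ge3$ by Lemma~\ref{lem:desuspend}(a), and for $n=2$ by \ref{f:obs}, since it implies spanning.
For the last statement, apply Lemma~\ref{lem:encode} with $q=1$ and the linear equations
\begin{equation}\label{eq:small}
z_1=z_2=1,\qquad z_3=z_4=0 .
\end{equation}
Their solution violates \eqref{eq:quad}.
\end{proof}

\subsection{A converse result for the spanning property}

We next determine when spanning suffices.
We need one more positive lemma and two obstructions.
The arguments with Steenrod squares follow ideas of Thom \cite{Thom}.

\begin{lemma}\label{lem:spherical}
If $k\ge3$ and $V\subset\R^{k+4}$ is open, then every $u\in H^k(V)$ is induced by a map $V\to S^k$.
\end{lemma}
\begin{proof}
\textbf{Claim 1:} The conclusion holds for every compact smooth $(k+4)$-manifold $W\subset S^{k+4}$ whose complement $C$ is nonempty and connected.

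By Alexander duality, $H^j(W;G)=0$ for $j\ge k+3$.
The only obstruction is therefore $\Sq^2u$.
Work modulo $2$, and take $a\in H^2(W,\partial W)\cong H^2(S^{k+4},\overline C)$.
This class is the coboundary of a class of degree one on $\overline C$, so $\Sq^2a=0$.
Also $\Sq^1u=0$, because $u$ is integral.
Since $W$ is parallelizable, Wu's formula and the Cartan formula give
\[
0=\Sq^2(u\smile a)=\Sq^2u\smile a .
\]
As $a$ is arbitrary, Lefschetz duality yields $\Sq^2u=0$.

\medskip\noindent\textbf{Claim 2:} The conclusion holds for every compact smooth $(k+4)$-manifold $W\subset\R^{k+4}$.

Let $C_i$ be the finitely many components of $S^{k+4}\setminus W$.
By duality,
\[
H^k(W)\cong\bigoplus_iH_3(C_i)\cong\bigoplus_iH^k(S^{k+4}\setminus C_i).
\]
By Claim~1, every class is thus a sum of classes induced by maps $W\to S^k$.
The sum of two such classes is again of this kind.
For $k=3$, multiply the maps as quaternions.
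For $k\ge4$, the manifold $W$ has the homotopy type of a complex of dimension at most $k+3<2k$.
A map $W\to S^k\times S^k$ then deforms into $S^k\vee S^k$, and we compose it with the folding map.

\medskip
Now exhaust $V$ by compact smooth $(k+4)$-manifolds with $W_j\subset\inte W_{j+1}$.
Let $E\supset S^k$ be obtained by killing the homotopy groups above degree $k+2$.
The homotopy classes of maps $W_j\to E$ that induce $u|_{W_j}$ form a set that is nonempty by Claim~2 and finite by \ref{f:hom}.
These sets have a nonempty inverse limit, so \ref{f:hep} gives a map $V\to E$ inducing $u$ on every $W_j$.

This map induces $u$ up to a class $u'$ that vanishes on every $W_j$.
Such a class $u'$ lies in $\varprojlim^1H^{k-1}(W_j)$, and it can be removed by changing the homotopies used in the gluing.
Indeed, for $k\ge3$ the space $E$ is an infinite loop space, as $\pi_{k+1}(S^k)$ and $\pi_{k+2}(S^k)$ are stable.
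The homomorphisms $[W_j,\Omega E]\to H^{k-1}(W_j)$ have finite cokernels, so they induce a surjection on $\varprojlim^1$.
By Milnor's exact sequence, $u'$ is induced by a map $V\to E$, which we subtract.
We obtain a map $V\to E$ inducing $u$.
The obstructions to deforming it into $S^k$ have degrees $\ge k+4$, and they vanish by \ref{f:dual}.
\end{proof}

\begin{lemma}\label{lem:cp2}
For $m=4$ and $n\ge3$, there is an interior spanning polyhedron that is not realizable.
\end{lemma}
\begin{proof}
The rank one orthogonal projectors of $\mathbb C^3$ form a copy of $\mathbb{CP}^2$ in a $7$-sphere of Hermitian matrices of trace one.
So $\mathbb{CP}^2$ embeds smoothly in $\R^7\subset\R^d$.
Let $Z$ be the connected sum of $T\times\{0\}$ with a small copy of it, formed inside $\inte(T\times X)$.
The projection $(Z,\partial Z)\to(T,\partial T)$ has degree $\pm1$.
The normal bundle of $Z$ has $w_2\neq0$, as one sees on a projective line.

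Let $N$ be a thin normal disc bundle of $Z$, with sphere bundle $\dot N$.
Choose a polyhedron $B$ with $Z\subset B\subset N\setminus\dot N$.
It is spanning, because it contains $Z$.

Suppose that $v:U\to S^k$ has degree one, and let $u$ be the class it induces on $\dot N$.
A fibre of $\dot N$ near $\partial Z$ is homotopic in $U$ to $\sigma$.
Since $Z$ is connected, $u$ is a generator on every fibre, so $\delta u\in H^n(N,\dot N)$ is a Thom class.
But $\Sq^2\delta u=\delta\Sq^2u=0$, because $u$ comes from a sphere.
This means $w_2=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:wild}
For $(m,n)=(2,3)$, there is a closed interior spanning set that is not realizable.
\end{lemma}
\begin{proof}
Let $T$ be a round disc.
By a surface we mean a compact connected oriented smooth surface $Z\subset T\times\inte X$ that meets $\partial M$ transversally and exactly in $\partial Z$.
Let $\ell_Z\in H^2(M\setminus Z)$ be the class dual to $[Z]$ under \eqref{eq:dual}.
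It takes the value $\pm1$ on a meridian sphere of $Z$.

\medskip\noindent\textbf{Claim:} Let $Z$ be closed, with tubular neighborhood $N$. If $b\in\Z$ and $u'\in H^2(N)$, then $(b\ell_Z+u')^2[\partial N]=\pm2b\,u'[Z]$.

The square of $u'$ vanishes on $\partial N$, since $\partial N$ bounds in $N$.
The square of $\ell_Z$ vanishes there too, since $\ell_Z$ extends to $S^5\setminus Z$, where $\partial N$ also bounds.
Integration over the meridians gives $(\ell_Z\smile u')[\partial N]=\pm u'[Z]$, and the claim follows.

\medskip
Start with $D_0:=T\times\{0\}$ and a small sphere $F_0$ disjoint from it.
Suppose that disjoint surfaces $D_j$ and $F_j$ are given, with $F_j$ closed.
Let $N_j$ be a thin compact regular neighborhood of their union with an arc joining them.
Then $H_2(N_j,(N_j)_\partial)$ is free on $[D_j]$ and $[F_j]$.
By general position in the connected $5$-manifold $N_j$, its interior relative to $M$ contains disjoint surfaces $D_{j+1},F_{j+1},Z_{j+1}$, the last two closed, with
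\begin{equation}\label{eq:classes}
[D_{j+1}]=[D_j]+[F_j],\qquad[F_{j+1}]=3[F_j],\qquad[Z_{j+1}]=[F_j].
\end{equation}
Joining $Z_{j+1}$ by tubes to small meridian spheres of the other two surfaces does not change \eqref{eq:classes}.
In this way we arrange that
\begin{equation}\label{eq:link}
\ell_{D_{j+1}}[Z_{j+1}]=1,\qquad\ell_{F_{j+1}}[Z_{j+1}]=0 .
\end{equation}
We continue with $N_{j+1}\subset N_j\setminus Z_{j+1}$.

The tame sets $C_j:=N_j\sqcup Z_1\sqcup\dots\sqcup Z_j$ decrease, and we put $B:=\bigcap_jC_j$.
By \eqref{eq:classes}, the classes $[D_j]-[Z_1]-\dots-[Z_j]$ are compatible under the inclusions.
Their duals are compatible classes on the open sets $M\setminus C_j$, with value $\pm1$ on $\sigma$.
The map $H^2(U)\to\varprojlim H^2(M\setminus C_j)$ is onto, so $B$ is spanning.

Suppose that a map $U\to S^2$ of degree one induces the class $u$.
Then $u^2=0$.
By \eqref{eq:dual} and \eqref{eq:classes}, there are integers $c=\pm1$, $a_j$ and $b_i$ with
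\[
u|_{M\setminus C_j}=c\,\ell_{D_j}+a_j\ell_{F_j}+\sum_{i\le j}b_i\ell_{Z_i},
\qquad a_j=c+3a_{j+1}+b_{j+1}.
\]
If $b_i=0$ for all $i<j$, then the Claim for $Z_j$ and \eqref{eq:link} give $2b_jc=0$.
By induction, all $b_j$ vanish.
Hence $2a_j+c=3(2a_{j+1}+c)$ for all $j$.
The odd integer $2a_0+c$ is then divisible by every power of $3$, which is impossible.
\end{proof}

\begin{theorem}\label{thm:span}
Let $m,n\ge1$.
\begin{enumerate}[label=\upshape(\alph*)]
\item Every closed spanning set is realizable if and only if $m=1$, or $n\le2$, or $m\le3$ and $n\ge4$.
\item Every tame spanning set is realizable if and only if $m\le2$, or $n\le2$, or $m=3$ and $n\ge4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $B$ be spanning.
We verify Theorem~\ref{thm:criterion}(c) in the listed cases.
For $n=1$, the two points of $\sigma$ lie in different components of $U$, so a locally constant $v$ exists.
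For $n=2$ there is no obstruction.
For $m=1$ and $n\ge3$, the obstructions have degrees $\ge k+2=d$ and vanish by \ref{f:dual}.
For $m\le3$ and $n\ge4$, add parameters until $m=3$, and apply Lemma~\ref{lem:spherical} to the interior of $U$.
The tame case $(2,3)$ is Lemma~\ref{lem:desuspend}(b).

In all remaining cases we have a counterexample.
For $m\ge4$ and $n\ge3$, add parameters in Lemma~\ref{lem:cp2}.
For $(3,3)$, apply Lemma~\ref{lem:encode} to \eqref{eq:small}.
For closed sets in the case $(2,3)$, use Lemma~\ref{lem:wild}.
\end{proof}

For $m=1$, the theorem of \cite{Schirmer} is stated for a class of polyhedra $X$ that includes the $3$-cube.
It asserts that a closed set is the fixed point set of a homotopy whenever it contains a continuum meeting both ends.
By Theorem~\ref{thm:span}, this is true for convex $X$ if the continuum is an arc.
It does not hold for every continuum.

\begin{example}\label{ex:solenoid}
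Let $T=[-1,1]$ and $n=3$.
Embed the solenoid $\Theta:=\varprojlim(S^1,z\mapsto z^3)$ in $\inte X$, and put $a:=(1,1,\dots)$ and $b:=(-1,-1,\dots)$.
Choose a continuous $h:\Theta\to T$ with $h^{-1}(-1)=\{a\}$ and $h^{-1}(1)=\{b\}$.
Then $B:=\{(h(z),z)\mid z\in\Theta\}$ is a continuum meeting both ends.

By \ref{f:dual}, $H_2(U)\cong\varinjlim H^1(S^1,\{\pm1\})$, and $\sigma$ corresponds to the coboundary of a generator of $\tilde H^0(\{\pm1\})$.
A spanning class would give compatible classes in the groups $H_1(S^1,\{\pm1\})$, each represented by a path between $1$ and $-1$.
The total angles $\alpha_j$ of these paths would be odd multiples of $\pi$ with $\alpha_j=3\alpha_{j+1}$ for all $j$.
This is impossible, so $B$ is not a fixed point set.
\end{example}

\section{A realization result for SLMFG with direct preference maps}

We return to \eqref{eq:slmfg}.
Now $Y\subset\R^m$ plays the role of $T$, and $X=\prod_\nu X_\nu$ has dimension $n=\sum_\nu n_\nu$.
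The game is \emph{admissible} if each pair $(K_\nu,P_\nu)$ is admissible over the parameter set $Y\times X_{-\nu}$.

\begin{theorem}\label{thm:response}
The response graphs of admissible games are exactly the realizable subsets of $Y\times X$.
In particular, they do not depend on how the $n$ variables are divided among the followers, and Theorems~\ref{thm:decide}, \ref{thm:stable} and~\ref{thm:span} hold for them.
\end{theorem}
\begin{proof}
Let $\Gamma_\nu$ be the map built from $(K_\nu,P_\nu)$ in the proof of Theorem~\ref{thm:criterion}.
By \eqref{eq:fix}, the response graph equals $\Fix\prod_\nu\Gamma_\nu$.
It is therefore closed and satisfies Theorem~\ref{thm:criterion}(b).

Conversely, let $B=\Fix f$ with $f=(f_\nu)_{\nu\in\F}$ continuous.
Take $K_\nu\equiv X_\nu$.
Put $P_\nu(y,x):=\{f_\nu(y,x)\}$ where $f_\nu(y,x)\ne x_\nu$, and $P_\nu(y,x):=\emptyset$ elsewhere.
This game is admissible and has response graph $B$.
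\end{proof}

Realizable sets are nonempty and compact.
So an admissible game with a lower semicontinuous objective $\theta$ has a solution, and the existence conclusion of \cite{CKC} survives our change of hypotheses.

Undecidability does not depend on that change.
In \cite[Section~4]{CKC}, the leader selects an economy $(K^y_\nu,P^y_\nu)_{\nu\in\F}$ through a \emph{signal map} $\psi:Y\to\Psi\subset\G(\II)$.
This map is continuous for the uniform Hausdorff distance between constraint maps and between preference maps.
The set $\Psi$ is \emph{regular}: it is closed, its members have a common margin, and they satisfy a further inclusion imposed only at points of the sets $\II_\nu$.

\begin{theorem}\label{thm:two}
Let $p$ be odd with $3\le p\le m$.
Let $Y=[-1,1]^m$, and let there be two followers with $X_1=X_2=[-1,1]^p$.
Consider either of the following classes of games.
\begin{enumerate}[label=\upshape(\alph*)]
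\item The followers' economy is given by a continuous signal map into a regular subset of some $\G(\II)$, with the unchanged definitions of \cite{CKC}.
\item Each follower minimizes over $X_\nu$ a continuous cost $\theta_\nu(y,x)$ that is convex in $x_\nu$.
\end{enumerate}
Then no algorithm decides whether a rational polyhedron is the response graph of a game in that class.
\end{theorem}
\begin{proof}
Given a special system, take $B,W\subset Y\times X_1$ from Lemma~\ref{lem:encode} with $n=p$, and put
\[
\Delta:=\{(y,x,x)\mid(y,x)\in B\}.
\]
By that lemma, it suffices to prove two claims.

\medskip\noindent\textbf{Claim 1:} If $B$ is realizable, then $\Delta$ is a response graph in both classes.

Choose $\lambda\in(0,1)$ with $B\subset Y\times\lambda X_1$.
Condition (c) of Theorem~\ref{thm:criterion} is unchanged when $X_1$ is replaced by $\lambda X_1$.
So $B=\Fix f$ for a continuous $f:Y\times\lambda X_1\to\lambda X_1$.
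Let $r$ be the projection onto $\lambda X_1$, let $\xi$ be a vertex of $X_1$, and set
\[
K_1^y(x_2):=\{f(y,r(x_2))\},\qquad K_2^y(x_1):=\{r(x_1)\},\qquad P_1^y=P_2^y\equiv\{\xi\}.
\]
The improvement sets are empty, and $\dist(\xi,\lambda X_1)$ is a common margin.
The signal map is continuous because $f$ is uniformly continuous.
Its image is compact, hence closed, and so it is regular.
The equilibrium conditions read $x_1=x_2\in\lambda X_1$ and $x_1=f(y,x_1)$, so the response graph is $\Delta$.
For class (b), use the familiar imitation costs $|x_1-f(y,r(x_2))|^2$ and $|x_2-r(x_1)|^2$.

\medskip\noindent\textbf{Claim 2:} If $\Delta$ is a response graph in either class, then $B$ is realizable.

In both classes we have
\[
\Delta=\{(y,x_1,x_2)\mid x_1\in\Lambda_1(y,x_2),\ x_2\in\Lambda_2(y,x_1)\}
\]
for maps $\Lambda_\nu$ with closed graphs and nonempty convex values.
In class (b) these are the best response maps.
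In class (a) they are the constraint maps, since the improvement sets are empty by Proposition~\ref{prop:empty}.
Their graphs are closed because each $K_\nu^y$ has a closed graph and depends continuously on $y$ in the uniform distance.

By \ref{f:usc}, choose continuous $\kappa_\nu$ whose graphs lie within $\varepsilon$ of those of $\Lambda_\nu$.
Put $g(y,x):=\kappa_1(y,\kappa_2(y,x))$.
For small $\varepsilon$ we have $W\cap\Fix g=\emptyset$.
Otherwise, letting $\varepsilon\to0$ would give a point $(y,x_1,x_2)\in\Delta$ with $(y,x_1)\in W$, although $W\cap B=\emptyset$.

Hence $(x-g)/|x-g|$ maps $W$ to $S^{p-1}$.
On $\{y\}\times\partial X_1$, the vectors $x-sg(y,x)$ with $0\le s\le1$ never vanish, so this map has degree one there.
Since $W$ is a deformation retract of $U$, Theorem~\ref{thm:criterion} shows that $B$ is realizable.
\end{proof}

In Theorem~\ref{thm:two} the followers have $2p$ variables in total, an even number.
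For the same action sets, response graphs of general admissible games can therefore be recognized by an algorithm, although those of followers with convex costs cannot.

\end{document}
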